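\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{When can a periodic control field make every drift contractive in open loop?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arkhis and Efimov showed that a scalar feedforward input makes $\dot x=f(t,x)+u(t)G(t,x)$ contractive for all drifts $f$ with a given one-sided Lipschitz bound, provided that the symmetrized Jacobian of $G$ is uniformly sign-definite on recurring intervals. We ask which fields $G$ have such a property, assuming that $G$ is periodic in time and that its Jacobian is bounded together with its time derivative. First, for one-sided Lipschitz drifts, definiteness is also necessary. Second, for drifts with a bounded Jacobian, it suffices that $G$ or $-G$ contracts some norm at some instant, and this is necessary outside a nowhere dense borderline case. Third, for known bounded linear drifts and $G=B(t)x$, where $B$ is analytic with simple eigenvalues whose imaginary parts do not cross, a necessary and sufficient spectral condition is obtained. It can hold even if $B(t)$ is a saddle at all times. Examples separate the three conditions.
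\end{abstract}

\section{Introduction}
A contractive system forgets its initial state at an exponential rate \cite{LS}, and it is entrained if it depends periodically on time \cite{RBS}. It is therefore useful to create contraction by a signal that requires no measurements.

For the system
\begin{equation}\label{sys}
\dot x=f(t,x)+u(t)G(t,x),\quad x\in\R^n,\ u(t)\in\R,
\end{equation}
such a signal was designed in \cite{AE}. It is large on time intervals where the symmetrized Jacobian of $G$ is sign-definite, and it is switched off where that matrix is indefinite. The drift $f$ enters this design only through an upper bound on its symmetrized Jacobian. Hence the result describes a property of the control field alone: $G$ can overcome every drift of a large class. We call such fields \emph{universal} and ask which they are.

Other work on open-loop stabilization starts from a given drift. In \cite{LBS}, contraction is induced along a trajectory of a system with a contracting inverse. In vibrational control \cite{M,BBM}, the oscillations are adapted to the plant, and in the linear case the plant must have a negative trace. Brockett's problem \cite{B} and the controllability criteria of \cite{JK} also concern a specified drift. The stability radius of a given time-varying linear system is studied in \cite{HIP}; part of our question is whether an input can make such a radius arbitrarily large. We are not aware of earlier necessary conditions for universality.

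The difficulty is that a time-varying field can contract without being stable at any instant. Take $f=0$ and $G=\diag(-2-\sin t,1)x$. A pulse of area $2a$ at $t=\pi/2$ and a pulse of area $-3a$ at $t=3\pi/2$ multiply the state by $\diag(e^{-3a},e^{-a})$. A necessary condition has to account for all strategies of this kind, with no bound on their size or speed.

The answer depends on the class of drifts. For periodic $G$ whose Jacobian is bounded together with its time derivative, we prove the following.
\begin{itemize}
\item For one-sided Lipschitz drifts, the definiteness required in \cite{AE} is necessary (Theorem \ref{t1}).
\item For drifts with a bounded Jacobian, the Euclidean norm may be replaced by any other norm. Outside a nowhere dense borderline case, nothing else is possible (Theorem \ref{t2}). The proof shows that a drift can always exploit the peaking \cite{SK} on which other strategies rely.
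\item For known bounded linear drifts, a new mechanism appears. Let $G=B(t)x$, with $B$ analytic and having simple eigenvalues whose imaginary parts do not cross. Then the drift can couple two modes against the will of the designer only if their imaginary parts coincide, and this leads to an exact criterion (Theorem \ref{t3}).
\end{itemize}
The first result is elementary; the other two are the main contributions. Together they give a field on $\R^3$ with which every bounded linear drift can be made contractive, while one smooth globally Lipschitz drift resists all inputs.

\noindent\textbf{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $I$ the identity matrix.
\item $J_f$ and $J_G$ are the Jacobians in $x$, and $R=J_G+J_G^\top$.
\item The matrix measure of a norm $|\cdot|_*$ is $\mu(H)=\lim_{h\downarrow0}(\|I+hH\|_*-1)/h$.
\item $\mathrm i$ is the imaginary unit. Sums of sets are Minkowski sums.
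\end{itemize}

\section{Preliminaries}
Throughout, $f$ and $G$ are of class $\mathcal C^2$. An \emph{input} is any $\mathcal C^2$ function $u:\R\to\R$; it need not be bounded or periodic. We use the global and uniform notion of contraction of \cite{AE}.

\begin{definition}\label{d1}
The system \eqref{sys} is contractive if there are $k,\lambda>0$ such that, along each of its solutions, all solutions of $\dot y=(J_f+uJ_G)y$ satisfy
\[
|y(t)|\le ke^{-\lambda(t-t_0)}|y(t_0)|,\quad t\ge t_0 .
\]
\end{definition}

This implies incremental exponential stability \cite[Theorem 1]{AE}. Four known facts will be needed. The first three concern a linear equation $\dot y=H(t)y$.

(F1) In any norm, the transition matrix is bounded by $\exp\int\mu(H(t))\,dt$. The measure $\mu$ is subadditive and positively homogeneous.

(F2) On a compact interval, the transition matrix is continuous with respect to $L^1$ convergence of $H$, and with respect to weak-$*$ convergence of uniformly bounded $H$.

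(F3) Let $P(t)$ be a $\mathcal C^1$ family of orthogonal projectors. The flow carries their ranges onto each other if and only if $(I-P)(H-\dot P)P=0$. In that case it multiplies volumes in these subspaces by $\exp\int\tr(PH)\,dt$.

(F4) Let $\Sigma$ be a bounded set of square matrices, all of whose finite products have spectral radius at most $1$. Then, for each $\varepsilon>0$, the products of length $m$ have norm at most $C_\varepsilon e^{\varepsilon m}$. This follows from the Berger--Wang theorem \cite{BW}.

\section{Problem statement}
The following restriction is in force in the rest of the paper.

\begin{assumption}\label{a1}
$G$ is $T$-periodic in $t$, and $J_G$ and $\partial_tJ_G$ are bounded on $\R\times\R^n$.
\end{assumption}

It holds for every periodic field $G=B(t)x$. For $L>0$ define the convex sets of matrices
\[
\mathcal O_L=\{\Delta:\Delta+\Delta^\top\le2LI\},\quad
\mathcal B_L=\{\Delta:\|\Delta\|\le L\}.
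\]
The letter $\mathcal D$ stands for either $\mathcal O$ or $\mathcal B$. If $J_f$ takes its values in $\mathcal D_L$, then \eqref{sys} is forward complete for every input.

\begin{definition}
The field $G$ is $\mathcal D$-universal if, for every $L>0$, there is one input that makes \eqref{sys} contractive for all $f$ whose Jacobian takes its values in $\mathcal D_L$.
\end{definition}

The constants $k,\lambda$ may depend on $f$. Since a multiple of $x$ can be added to the drift, a universal field allows any prescribed rate (see the proof of Lemma \ref{l1}).

Our goal is to identify the $\mathcal O$-universal and $\mathcal B$-universal fields. For $G=B(t)x$ we also study the weaker property that every bounded linear drift admits an input of its own.

\section{Main results}
\subsection{Reduction to linear equations}
Given an input $u$, consider the equations
\begin{equation}\label{lin}
\dot y=\big(\Delta(t)+u(t)J_G(t,\xi(t))\big)y,
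\end{equation}
where $\xi(t)\in\R^n$ and $\Delta(t)\in\mathcal D_L$ are piecewise continuous. Denote their transition matrices by $\Phi(t_1,t_0)$. We say that $u$ \emph{withstands} $\mathcal D_L$ if $\|\Phi(t_1,t_0)\|$ is bounded uniformly in $\xi$, $\Delta$ and $t_1\ge t_0$.

\begin{lemma}\label{l1}
(i) $G$ is $\mathcal D$-universal if and only if, for every $L$, some input withstands $\mathcal D_L$.

(ii) If $G=B(t)x$ is not $\mathcal D$-universal, then there is a single smooth drift, with Jacobian in some $\mathcal D_L$, for which no input makes \eqref{sys} contractive.
\end{lemma}

\begin{proof}
(i) Suppose that $u$ withstands $\mathcal D_{L+\lambda}$ with bound $k$. Since $\mathcal D_L+\lambda I\subset\mathcal D_{L+\lambda}$, the system is contractive with constants $k,\lambda$ whenever $J_f\in\mathcal D_L$.

Conversely, suppose that $u$ does not withstand $\mathcal D_L$. On each compact time range the matrices $\Phi(t_1,t_0)$, $t_1\ge t_0$, are uniformly bounded. Hence there are disjoint compact intervals, leaving every bounded set, and pairs $(\xi,\Delta)$ on them, whose transition matrices tend to infinity in norm. By (F2) and convexity of $\mathcal D_L$, we may take these pairs to be restrictions of one smooth pair on $\R$. Put
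\[
f(t,x)=\dot\xi(t)-u(t)G(t,\xi(t))+\Delta(t)(x-\xi(t)).
\]
Then $J_f\in\mathcal D_L$, the curve $\xi$ solves \eqref{sys}, and the linearization along $\xi$ is \eqref{lin}. So \eqref{sys} is not contractive.

(ii) By (i), there is $L$ such that no input withstands $\mathcal D_L$. Choose a sequence $(\Delta_j)$ of smooth compactly supported $\mathcal D_L$-valued functions that is $L^1$-dense among such functions, and in which each term recurs infinitely often. Choose smooth $\chi_j:\R\to[0,1]$ with disjoint compact supports tending to $+\infty$, such that $\chi_j=1$ on an interval of length $j$ and $|\chi_j'|\sup_t\|\Delta_j(t)\|\le1$. Define
\[
f(t,x)=\sum_j\chi_j(\log|x|)\,\Delta_j(t)x,\qquad f(t,0)=0 .
\]
This drift is smooth. At each point, $J_f$ is an element of $\mathcal D_L$ plus a matrix of norm at most $1$, so $J_f\in\mathcal D_{L+1}$.

Fix $u$ and $k$. For some $j$, the equation $\dot x=(\Delta_j+uB)x$ has a transition matrix of norm greater than $k$ on some compact interval. The same $\Delta_j$ occurs with arbitrarily large indices. We may therefore choose $j$ so that, on this interval, a suitably scaled solution stays inside the annulus where $\chi_j(\log|x|)=1$. It is a solution of \eqref{sys} with the same linearization. As $k$ is arbitrary, \eqref{sys} is not contractive.
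\end{proof}

By (ii), for $G=B(t)x$ it makes no difference in either class whether the input may depend on $f$.

\subsection{One-sided Lipschitz drifts}
\begin{theorem}\label{t1}
Under Assumption \ref{a1}, $G$ is $\mathcal O$-universal if and only if there are $t_*\in\R$, $m>0$ and $\sigma\in\{-1,1\}$ such that $\sigma R(t_*,x)\le-mI$ for all $x$.
\end{theorem}

\begin{proof}
Sufficiency is due to \cite[Theorem 2]{AE}; we give a short argument for later use. Since $\partial_tJ_G$ is bounded, the Euclidean measure satisfies $\mu(\sigma J_G)\le-m'<0$ for all $x$ and all $t$ in an interval around $t_*$. Let $\chi\ge0$ be smooth, $T$-periodic, of mean $1$, and supported in the translates of that interval. For $u=\sigma c\chi$ with $c>0$,
\begin{equation}\label{suff}
\mu(J_f+uJ_G)\le\sup\mu(J_f)-cm'\chi(t).
\end{equation}
By (F1), the system is contractive when $cm'>L$.

Now suppose that the condition fails, and fix $u$ and $[t_0,t_1]$. For each $t$ there are a point $\xi$ and a unit vector $e$ with $u(t)e^\top J_G(t,\xi)e>-1/2$. By continuity and compactness they can be chosen piecewise constant in $t$. Joining the pieces over short intervals gives smooth $\xi(t)$ and $e(t)$, with $|e|=1$, such that
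\[
\int_{t_0}^{t_1}u\,e^\top Je\,dt>-\frac{t_1-t_0}{2},\qquad J=J_G(t,\xi(t)).
\]
(For $n=1$ take $e\equiv1$.) Put
\[
w=\dot e-(I-ee^\top)uJe,\qquad\Delta=I+we^\top-ew^\top .
\]
Then $\Delta\in\mathcal O_1$, $w^\top e=0$, and
\[
(\Delta+uJ)e=\dot e+(1+u\,e^\top Je)e .
\]
Thus $y=e\exp\int_{t_0}^t(1+u\,e^\top Je)$ solves \eqref{lin}, and $|y(t_1)|\ge\exp((t_1-t_0)/2)$. No input withstands $\mathcal O_1$, and Lemma \ref{l1} applies.
\end{proof}

\subsection{Drifts with a bounded Jacobian}
The preceding proof uses rotations that are as fast as the input. They are no longer available when $\|J_f\|$ is bounded in advance. Define
\[
\gamma_\pm(t)=\inf_\mu\ \sup_{x\in\R^n}\mu(\pm J_G(t,x)),
\]
where the infimum is over the measures of all norms on $\R^n$. For $G=B(t)x$, the number $\gamma_\pm(t)$ is the largest real part of an eigenvalue of $\pm B(t)$.

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold.

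(a) If $\gamma_+(t_*)<0$ or $\gamma_-(t_*)<0$ for some $t_*$, then $G$ is $\mathcal B$-universal.

(b) If $\gamma_+(t)>0$ and $\gamma_-(t)>0$ for all $t$, then $G$ is not $\mathcal B$-universal. More precisely, there are $L,C>0$ such that, for every input and all $t_1\ge t_0$, the equations \eqref{lin} with $\|\Delta\|\le L$ satisfy
\begin{equation}\label{growth}
\sup_{\xi,\Delta}\|\Phi(t_1,t_0)\|\ge e^{\,t_1-t_0-C}.
\end{equation}
\end{theorem}

We first construct subspaces that the frozen field expands or contracts.

\begin{lemma}\label{l2}
Suppose that $\gamma_+(t_*)>0$. Then there are a compact interval $O$ with $t_*$ in its interior, a smooth periodic curve $\eta:\R\to\R^n$, and $\mathcal C^1$ functions $P(t,s)$, $b(t,s)$, $r(t)$ on $O\times\R$ with the following properties. The functions $P$ and $b$ are periodic in $s$, $P$ is an orthogonal projector of constant rank $d\ge1$, $r>0$, and $J=J_G(t,\eta(s))$ satisfies
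\begin{equation}\label{frozen}
(I-P)(J-\partial_sP)P=0,\quad\tfrac1d\tr(PJ)=r+\partial_sb .
\end{equation}
If $\gamma_-(t_*)>0$, the same holds with $r<0$.
\end{lemma}

\begin{proof}
Consider the finite products $\Pi$ of matrices $\exp(s_iJ_G(t_*,x_i))$ with $s_i\ge0$, and call $S=\sum s_i$ the duration of $\Pi$. Suppose that all of them have spectral radius at most $1$. Apply (F4) to the set of products of duration $1$. It follows that $|y|_*=\sup_\Pi e^{-\varepsilon S}|\Pi y|$ is a norm for each $\varepsilon>0$. Its measure satisfies $\mu(J_G(t_*,x))\le\varepsilon$ for all $x$, so $\gamma_+(t_*)\le0$.

Hence, if $\gamma_+(t_*)>0$, some product has an eigenvalue outside the unit circle. By (F2), there is a smooth $S$-periodic curve $\eta$ for which $X(t_*,S)$ has such an eigenvalue, where
\[
\partial_sX=J_G(t,\eta(s))X,\qquad X(t,0)=I .
\]
The spectral subspace of $X(t_*,S)$ for the eigenvalues outside the unit circle continues to a $\mathcal C^1$ family of invariant subspaces $E(t)$ of $X(t,S)$. Let $d$ be their dimension, and let $P(t,s)$ project orthogonally onto $X(t,s)E(t)$. Then $P$ is $S$-periodic in $s$, and (F3) gives the first identity in \eqref{frozen}.

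Let $r(t)$ be the mean of $\frac1d\tr(PJ)$ in $s$, and put $b=\int_0^s(\frac1d\tr(PJ)-r)$. By (F3),
\[
r(t)=\frac1{dS}\log\big|\det X(t,S)|_{E(t)}\big|,
\]
which is positive near $t_*$.

If $\gamma_-(t_*)>0$, apply the first paragraph to $-G$ and invert the resulting product. This gives a product $\Pi$ with an eigenvalue inside the unit circle. The rest is the same, using the eigenvalues inside the circle.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t2}:}
Part (a) follows from \eqref{suff}, written in a norm for which $\sup_x\mu(\sigma J_G(t_*,x))<0$. Indeed, every matrix measure is bounded on $\mathcal B_L$.

For (b), we follow the volumes of several sections of a convex body. A weighted mean of their logarithms will be insensitive to $u$.

\emph{Step 1: weights.} Put $r_0(t)=\frac1n\tr J_G(t,0)$. Near any instant, Lemma \ref{l2} provides functions $r_+>0>r_-$. For a small constant $w_0>0$, the equations
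\[
w_++w_-=1-w_0,\qquad w_+r_++w_-r_-=-w_0r_0
\]
have a positive $\mathcal C^1$ solution near that instant. Take the intervals shorter than $T$, and use a partition of unity on $\R/T\mathbb Z$. We obtain finitely many sets of data $(O_j,\eta_j,P_j,b_j,r_j)$, $j\ge1$, repeated $T$-periodically in $t$, and $T$-periodic $\mathcal C^1$ weights $w_j\ge0$ such that
\begin{equation}\label{weights}
\min_tw_0>0,\qquad\sum_{j\ge0}w_j=1,\qquad\sum_{j\ge0}w_jr_j=0 .
\end{equation}
For $j\ge1$, the support of $w_j$ lies in the interior of $O_j+T\mathbb Z$. Let $C_1$ bound all of $|b_j|$, $|\partial_tb_j|$ and $\|\partial_tP_j\|$. These objects depend only on $G$.

\emph{Step 2: convex bodies.} Fix $L\ge C_1$, an input $u$ and an interval $[t_0,t_1]$. For $t$ in this interval define
\[
N_t(y)=\sup_{\xi,\Delta}|\Phi(t_1,t)y|,\qquad K_t=\{y:N_t(y)\le1\}.
\]
The coefficients of \eqref{lin} are uniformly bounded on $[t_0,t_1]$. So the $N_t$ are norms, uniformly equivalent to $|\cdot|$, and $|N_t(y)-N_\tau(y)|\le\mathrm{const}\,|t-\tau||y|$. The constants in these two statements depend on $u$, and serve only to justify differentiation. Concatenation of pairs $(\xi,\Delta)$ shows that
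\begin{equation}\label{mono}
N_t(\Phi(t,\tau)y)\le N_\tau(y),\qquad\tau\le t .
\end{equation}

Let $\varrho(t)$ and $\kappa(t)\varrho(t)$ be the least and greatest Euclidean norms of boundary points of $K_t$. The left side of \eqref{growth} equals $1/\varrho(t_0)$. For a subspace $E$ of dimension $d$, put
\[
v_t(E)=\frac1d\log\frac{\vol_d(K_t\cap E)}{\vol_d\{y\in E:|y|\le1\}} .
\]
Then
\begin{equation}\label{range}
\log\varrho(t)\le v_t(E)\le\log\varrho(t)+\log\kappa(t).
\end{equation}
Polar coordinates show that $v_t(E(t))$ is Lipschitz in $t$ for every $\mathcal C^1$ family $E(t)$.

\emph{Step 3: the whole space.} We claim that $\psi_0(t)=v_t(\R^n)$ satisfies, almost everywhere,
\begin{equation}\label{full}
\dot\psi_0\ge ur_0+c_nL\kappa,\qquad c_n=\frac{e^{-12}}{3n\cdot n!}.
\end{equation}
At a point where $N$ is differentiable in $(t,y)$, differentiate \eqref{mono} with $\xi=0$ and a constant $\Delta$. Maximizing over $\|\Delta\|\le L$ gives
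\[
-\partial_tN\ge u\,\nabla N^\top J_G(t,0)y+L|y||\nabla N| .
\]
Multiply by $e^{-N}$, integrate over $y$, and integrate the first term on the right by parts. For $W(t)=\int e^{-N_t}dy=n!\vol K_t$ we obtain
\begin{equation}\label{W}
\dot W\ge nur_0W+L\int|y||\nabla N|e^{-N}dy .
\end{equation}
Choose boundary points $p,q$ of $K_t$ with $|p|=\kappa\varrho$, $|q|=\varrho$ and $p^\top q\ge0$. For $y\in9q+2p+K_t$ we have
\[
6\le N(y)\le12,\qquad N(y-9q)\le3,\qquad|y|\ge\kappa\varrho .
\]
By convexity, $9\nabla N(y)^\top q\ge N(y)-N(y-9q)\ge3$, so $|\nabla N(y)|\ge1/(3\varrho)$. The integral in \eqref{W} is therefore at least $\frac13\kappa e^{-12}\vol K_t$. This proves \eqref{full}.

\emph{Step 4: the sections.} Let $\dot U=u$ and $j\ge1$. On a component of $O_j+T\mathbb Z$, let $E_j(t)$ be the range of $P_j(t,U(t))$. In \eqref{lin} choose
\[
\xi(t)=\eta_j(U(t)),\qquad\Delta(t)=(\partial_tP_j)(t,U(t)).
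\]
This correction is the one used in adiabatic transport \cite{K}. It satisfies $\|\Delta\|\le L$ whatever the input is. The total derivative of $P_j(t,U(t))$ is $\Delta+u\,\partial_sP_j$. So, by \eqref{frozen} and (F3), the flow of \eqref{lin} carries $E_j(\tau)$ onto $E_j(t)$. By \eqref{mono}, it maps $K_\tau\cap E_j(\tau)$ into $K_t\cap E_j(t)$. Since $\tr(P_j\partial_tP_j)=0$, (F3) yields
\[
\tfrac{d}{dt}v_t(E_j(t))\ge u\,(r_j+\partial_sb_j).
\]
Consequently $\psi_j(t)=v_t(E_j(t))-b_j(t,U(t))$ satisfies
\begin{equation}\label{sect}
\dot\psi_j\ge ur_j-C_1,\qquad|\psi_j-\psi_0|\le C_1+\log\kappa .
\end{equation}

\emph{Step 5: conclusion.} Let $\Psi=\sum_{j\ge0}w_j\psi_j$. Since $\sum\dot w_j=0$,
\[
\dot\Psi=\sum_jw_j\dot\psi_j+\sum_j\dot w_j(\psi_j-\psi_0).
\]
Insert \eqref{full} and \eqref{sect}. The terms containing $u$ cancel by \eqref{weights}, and we get
\[
\dot\Psi\ge c_2L\kappa-C_2(1+\log\kappa)\ge(c_2L-C_2)\kappa,
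\]
where $c_2,C_2>0$ depend only on $G$. Choose $L\ge C_1$ with $c_2L-C_2\ge1$. Then $\dot\Psi\ge1$ almost everywhere.

The body $K_{t_1}$ is the unit ball, so $\Psi(t_1)\le C_1$. By \eqref{range}, $\Psi(t_0)\ge\log\varrho(t_0)-C_1$. This gives \eqref{growth} with $C=2C_1$, and Lemma \ref{l1} completes the proof. \hfill$\blacksquare$

\begin{remark}\label{r1}
Theorem \ref{t2} leaves out the fields for which $\gamma_+$ and $\gamma_-$ are nonnegative and one of them has a zero. For such a field, one of $G\pm\varepsilon x$ satisfies (a) for every $\varepsilon>0$. Condition (a) is open with respect to uniform convergence of Jacobians. The omitted fields thus lie on the boundary of an open set, and form a nowhere dense set. Section \ref{border} shows that both outcomes occur there.
\end{remark}

\subsection{Linear drifts}
Consider now
\begin{equation}\label{bil}
\dot x=(F(t)+u(t)B(t))x,
\end{equation}
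where $F$ is a bounded $\mathcal C^2$ matrix function known to the designer.

\begin{assumption}\label{a2}
$B$ is real-analytic and $T$-periodic, and its eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$ are simple for all $t$. Each function $\im(\lambda_i-\lambda_j)$ vanishes either identically or nowhere.
\end{assumption}

The last requirement follows from simplicity when $n\le3$. The eigenvalues are analytic. They are also $T$-periodic, because their ordering by imaginary part and then by real part never changes.

Call a maximal group of eigenvalues with the same imaginary part a \emph{row}. For a row $c$, let $\mathcal I_c(t)$ be the smallest interval containing the real parts of its eigenvalues.

\begin{theorem}\label{t3}
Under Assumption \ref{a2}, the following are equivalent.

(i) For every bounded $\mathcal C^2$ function $F$, some input makes \eqref{bil} contractive.

(ii) There are no constants $w_c\ge0$ with $\sum_cw_c=1$ such that
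\begin{equation}\label{obst}
0\in\sum_cw_c\,\mathcal I_c(t)\quad\text{for all }t .
\end{equation}

If (ii) holds, the rate can be prescribed. If it fails, there is a smooth $2T$-periodic $F$ for which \eqref{bil} has an unbounded solution under every input.
\end{theorem}

The negative part rests on the next lemma. Its test function is modelled on the variational formula for principal eigenvalues in \cite{DV}.

\begin{lemma}\label{l3}
Let $\rho_1,\dots,\rho_n:\R\to\R$ be analytic and $T$-periodic. Divide the indices into groups $c$, let $c(i)$ be the group of $i$, and let $\mathcal I_c(t)$ be the convex hull of $\{\rho_i(t):i\in c\}$. Suppose that \eqref{obst} holds for some constants $w_c\ge0$ with sum $1$. Then there is $L>0$ such that, for every input, the solution of
\begin{equation}\label{pos}
\dot y_i=(L+u\rho_i)y_i+\sum_{j\in c(i)}y_j,\qquad y_i(0)=1,
\end{equation}
is unbounded on $[0,\infty)$.
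\end{lemma}

\begin{proof}
We first find smooth $T$-periodic functions $p_i\ge0$ with
\begin{equation}\label{p}
\sum_{i\in c}p_i=w_c\ \text{ for each }c,\qquad\sum_ip_i\rho_i=0 .
\end{equation}
By a partition of unity, it suffices to do so near a given $t_*$. For each selection $\iota$ of one index from every group, put $g_\iota=\sum_cw_c\rho_{\iota(c)}$. Condition \eqref{obst} says that $\min_\iota g_\iota\le0\le\max_\iota g_\iota$ at all times. If some $g_\iota$ vanishes identically, take $p_{\iota(c)}=w_c$ and all other $p_i=0$.

Otherwise, each $g_\iota$ has a pair of signs, one just to the left and one just to the right of $t_*$. Both signs occur on each side. A set of sign pairs without two opposite members has at most two elements, and these agree on one side. So there are two selections with $g_\iota g_{\iota'}<0$ in a punctured neighborhood of $t_*$. The function $\theta=g_{\iota'}/(g_{\iota'}-g_\iota)$ lies in $(0,1)$ there, hence extends analytically to $t_*$. Since $\theta g_\iota+(1-\theta)g_{\iota'}=0$, mixing the two selections with weights $\theta$ and $1-\theta$ gives \eqref{p}.

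Each $p_i$ is nonnegative with a bounded second derivative. By Taylor's formula, $|\dot p_i|\le C\sqrt{p_i}$ for some $C$.

The solution of \eqref{pos} is positive for $t\ge0$. Put
\[
\Psi=\sum_ip_i\log y_i,\qquad q_i=\frac1{y_i}\sum_{j\in c(i)}y_j\ge1 .
\]
Using \eqref{p}, its consequence $\sum_{i\in c}\dot p_i=0$, and $0\le\log q_i\le2\sqrt{q_i}$, we obtain
\begin{align*}
\dot\Psi&=L+\sum_i(p_iq_i-\dot p_i\log q_i)\\
&\ge L+\sum_i(p_iq_i-2C\sqrt{p_iq_i})\ge L-nC^2 .
\end{align*}
Take $L>nC^2$. Then $\log\max_iy_i\ge\Psi\to\infty$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t3}:}
Write $B=V\Lambda V^{-1}$ with $\Lambda=\diag(\lambda_i)$. We choose $V$ smooth and $2T$-periodic, with real columns for real eigenvalues and conjugate columns for conjugate eigenvalues. The period is doubled because a real eigenvector may change sign after time $T$. The substitution $x=Vz$ gives
\begin{equation}\label{z}
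\dot z=(H+u\Lambda)z,\qquad H=V^{-1}(FV-\dot V).
\end{equation}

\emph{Necessity.} Suppose that \eqref{obst} holds. Take $L$ from Lemma \ref{l3}, with $\rho_i=\re\lambda_i$ and the rows as groups. Let $Q_{ij}=1$ if $i,j$ belong to the same row, and $Q_{ij}=0$ otherwise. The matrix
\[
F=\dot VV^{-1}+V(LI+Q)V^{-1}
\]
is real, since conjugation permutes the rows. For this drift, $H=LI+Q$. If $y$ solves \eqref{pos}, then
\begin{equation}\label{phase}
z_i(t)=y_i(t)\exp\Big(\mathrm i\int_0^tu\im\lambda_i\Big)
\end{equation}
solves \eqref{z}, because the phase is the same throughout a row. The solution $x=Vz$ is real and unbounded.

\emph{Sufficiency.} Assume (ii). We construct the input on $[0,T]$ as a sum of pulses and a dither.

\emph{Step 1: pulses.} For $t\in[0,T]$ and $\sigma=\pm1$, let $h(t,\sigma)$ be the vector with entries $h_c=\max_{i\in c}\sigma\re\lambda_i(t)$. Condition \eqref{obst} means that $w^\top h(t,\sigma)\ge0$ for all $t,\sigma$. By (ii) and the separation theorem, the convex hull of these vectors meets the open negative orthant. After scaling and a small change of the instants, we get $0<t_1<\dots<t_m<T$ and real numbers $s_l$ with
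\begin{equation}\label{pulses}
\sum_l\max_{i\in c}\,s_l\re\lambda_i(t_l)\le-1\quad\text{for every row }c .
\end{equation}
Put $U_0(t)=\sum_{t_l<t}s_l$.

\emph{Step 2: the integrated input.} Let $U=\int_0^tu$ and $z=e^{U\Lambda}\zeta$. Then
\begin{equation}\label{zeta}
\dot\zeta=\big(e^{-U\Lambda}He^{U\Lambda}-U\dot\Lambda\big)\zeta .
\end{equation}
This equation makes sense for every bounded piecewise continuous $U$. The entry $H_{ij}$ is multiplied in it by $e^{U\alpha_{ij}}$, where $\alpha_{ij}=\lambda_j-\lambda_i$.

\emph{Step 3: dither.} For each ordered pair $(i,j)$ in different rows, let $\ell_{ij}=\pi/\im\alpha_{ij}$. Take the probability measure on $\{0,\ell_{ij}\}$ whose masses are in the ratio $1:\exp(-\ell_{ij}\re\alpha_{ij})$. The function $s\mapsto e^{s\alpha_{ij}}$ has mean zero for this measure. Let $\nu_t$ be the convolution of all these measures, or the unit mass at $0$ if there is only one row. Then
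\[
\bar H(t)=\int\big(e^{-s\Lambda}He^{s\Lambda}-s\dot\Lambda\big)\,d\nu_t(s)
\]
has no entries between different rows.

By Assumption \ref{a2}, $\nu_t$ is a finite sum of point masses whose positions and weights are continuous in $t$. Divide $[0,T]$ into intervals of length at most $\varepsilon$. On each of them, let $D_\varepsilon$ run through these positions, for times proportional to the weights at the left endpoint. The functions $D_\varepsilon$ are uniformly bounded.

Fix $a>0$ and take $U=aU_0+D_\varepsilon$ in \eqref{zeta}. As $\varepsilon\to0$, the coefficient converges weak-$*$ to
\[
e^{-aU_0\Lambda}\bar He^{aU_0\Lambda}-aU_0\dot\Lambda .
\]
For the limiting equation, $\bar z=e^{aU_0\Lambda}\zeta$ obeys $\dot{\bar z}=\bar H\bar z$ between the instants $t_l$, and is multiplied by $e^{as_l\Lambda(t_l)}$ at $t_l$. The rows evolve separately. By \eqref{pulses},
\begin{equation}\label{small}
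|\bar z(T)|\le\exp\big(T\sup\|\bar H\|-a\big)|\bar z(0)|,
\end{equation}
and $\bar H$ does not depend on $a$.

\emph{Step 4: a smooth input.} Choose $a$ large and then $\varepsilon$ small. Next approximate $aU_0+D_\varepsilon$, boundedly and in $L^1$, by a smooth function $U$ that equals $0$ near $t=0$ and $aU_0(T)$ near $t=T$. By (F2) and \eqref{small}, these choices can be made so that, for $u=\dot U$, the transition matrix of \eqref{bil} over $[0,T]$ has norm at most $1/2$.

Repeat the construction on each interval $[jT,(j+1)T]$, $j\in\mathbb Z$. The pieces join into a smooth input. The number $a$ and the bound on $U$ depend on $F$ only through $\sup\|F\|$. By \eqref{zeta}, the transition matrices within a period are therefore bounded uniformly in $j$. Hence \eqref{bil} is contractive. Applying the result to $F+\lambda I$ gives a rate of at least $\lambda$. \hfill$\blacksquare$

\begin{remark}
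Averaging conjugates of the drift by the control flow is the technique of \cite{JK}, where non-real eigenvalue differences also play a special role. Convolutions of two-point measures that annihilate given modes are familiar from input shaping \cite{SS}. Here they are applied to the values of $U$ instead of to time.
\end{remark}

\begin{remark}
The sufficiency proof does not use analyticity, and it can be run on a subinterval with $u=0$ elsewhere. Thus (i) holds for any periodic $\mathcal C^2$ matrix $B$ with the following property on some interval: its eigenvalues have distinct imaginary parts, and the real parts of those in the closed upper half-plane are linearly independent functions. No sign condition is involved.
\end{remark}

Lemma \ref{l3} also settles the borderline case of Theorem \ref{t2} for the present class of fields.

\begin{corollary}\label{c1}
Under Assumption \ref{a2}, $G=B(t)x$ is $\mathcal B$-universal if and only if $B(t)$ or $-B(t)$ is Hurwitz for some $t$.
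\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{t2}(a). If the condition fails, Lemma \ref{l3} applies to $\rho_i=\re\lambda_i$ with all indices in one group. For any input, define $z$ by \eqref{phase}. Then $|\dot z-u\Lambda z|\le(L+n)|z|$ for $t\ge0$. The function $x=Vz$ is real, nonzero and unbounded, and $|\dot x-uBx|\le L'|x|$ with $L'$ independent of $u$. It solves \eqref{lin} with $\Delta=(\dot x-uBx)x^\top/|x|^2\in\mathcal B_{L'}$. So no input withstands $\mathcal B_{L'}$.
\end{proof}

\section{Examples}
\subsection{The three conditions are different}
The constant matrix
\[
B=\begin{bmatrix}-1&4\\0&-2\end{bmatrix}
\]
is Hurwitz, while $B+B^\top$ is indefinite. The field $Bx$ is $\mathcal B$-universal. By Theorem \ref{t1} and Lemma \ref{l1}, there is nevertheless a smooth one-sided Lipschitz drift for which no input gives contraction.

Next, let
\[
B(t)=\begin{bmatrix}-2-\sin t&0&0\\0&1&-1\\0&1&1\end{bmatrix}.
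\]
This is a saddle at all times. Its rows are $\{-2-\sin t\}$, $\{1+\mathrm i\}$ and $\{1-\mathrm i\}$, and \eqref{obst} has no solution. By Theorem \ref{t3}, every bounded linear drift can be made contractive at any rate. The two pulses from the Introduction serve in Step 1. By Theorem \ref{t2}(b) and Lemma \ref{l1}, some smooth drift with a bounded Jacobian resists all inputs.

Deleting the two off-diagonal entries does not change $R$. However, the first two eigenvalues then belong to one row, and Theorem \ref{t3}, applied to the first two coordinates, gives a linear drift that resists all inputs. So property (i) is not determined by $R$.

\subsection{A threshold}
Let $b>1$, and let $B(t)\in\R^{4\times4}$ be block diagonal with eigenvalues $-1$, $-b$ and $2+\sin t\pm\mathrm i$. Condition \eqref{obst} asks for a constant $\theta>0$ with $\theta(2+\sin t)\in[1,b]$ for all $t$. Therefore every bounded linear drift can be made contractive if and only if $b<3$.

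\subsection{The borderline case}\label{border}
Let $\beta$ be smooth and $T$-periodic, positive on $(0,T/2)$ and zero on $[-T/2,0]$. Put
\begin{align*}
B_1(t)&=-\diag(\beta(t),\beta(-t)),\\
B_2(t)&=-\diag(\beta(t)+\beta(-t),0).
\end{align*}
At each instant these matrices agree up to an exchange of coordinates, and $\gamma_+\equiv0$. The field $B_2(t)x$ cannot contract even the zero drift.

For $B_1$, take an even $T$-periodic input $u\ge0$, supported in $[-h,h]+T\mathbb Z$, with $\int_0^hu\beta=c$. Without drift, the transition matrix over $[-h,h]$ is $e^{-c}I$, and all intermediate ones have norm at most $1$. For $\|\Delta\|\le L$, Gronwall's inequality bounds the transition matrix over $[-h,T-h]$ by
\[
e^{LT}\big(e^{-c}+e^{2Lh}-1\big).
\]
This is less than $1$ for small $h$ and large $c$, so $B_1(t)x$ is $\mathcal B$-universal. Thus the functions $\gamma_\pm$ cannot decide the case left out of Theorem \ref{t2}.

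\section{Conclusion}
For periodic control fields satisfying Assumption \ref{a1}, the definiteness condition of \cite{AE} is exactly what one-sided Lipschitz drifts require. For drifts with a bounded Jacobian, only the choice of norm can be relaxed, apart from a borderline case. For known linear drifts and fields satisfying Assumption \ref{a2}, the exact condition involves the rows of the spectrum over a whole period, and it admits permanent saddles.

Several questions remain. We do not know whether Corollary \ref{c1} holds for all analytic periodic $B$, or how \eqref{obst} changes when eigenvalues collide or rows cross. The drifts built in Lemma \ref{l1} are in general not periodic. The one in part (ii) acts at large states and relies on the global uniformity in Definition \ref{d1}. Universality on a prescribed compact set, with the input allowed to depend on a nonlinear drift, is therefore a separate problem.

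\begin{thebibliography}{99}
\bibitem{AE} M. Y. Arkhis and D. Efimov, ``Open-loop control design for contraction in affine nonlinear systems,'' arXiv:2503.22210, 2025.
\bibitem{BBM} R. Bellman, J. Bentsman and S. M. Meerkov, ``On vibrational stabilizability of nonlinear systems,'' \emph{J. Optim. Theory Appl.}, vol. 46, 1985.
\bibitem{BW} M. A. Berger and Y. Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol. 166, 1992.
\bibitem{B} R. W. Brockett, ``A stabilization problem,'' in \emph{Open Problems in Mathematical Systems and Control Theory}, Springer, 1999.
\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, ``On a variational formula for the principal eigenvalue for operators with maximum principle,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 72, 1975.
\bibitem{HIP} D. Hinrichsen, A. Ilchmann and A. J. Pritchard, ``Robustness of stability of time-varying linear systems,'' \emph{J. Differential Equations}, vol. 82, 1989.
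\bibitem{JK} V. Jurdjevic and I. Kupka, ``Control systems on semi-simple Lie groups and their homogeneous spaces,'' \emph{Ann. Inst. Fourier}, vol. 31, 1981.
\bibitem{K} T. Kato, ``On the adiabatic theorem of quantum mechanics,'' \emph{J. Phys. Soc. Japan}, vol. 5, 1950.
\bibitem{LBS} J. G. Lee, T. B. Burghi and R. Sepulchre, ``Open-loop contraction design,'' arXiv:2209.04440, 2022.
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{M} S. M. Meerkov, ``Principle of vibrational control: theory and applications,'' \emph{IEEE Trans. Automat. Control}, vol. 25, 1980.
\bibitem{RBS} G. Russo, M. di Bernardo and E. D. Sontag, ``Global entrainment of transcriptional systems to periodic inputs,'' \emph{PLoS Comput. Biol.}, vol. 6, 2010.
\bibitem{SS} N. C. Singer and W. P. Seering, ``Preshaping command inputs to reduce system vibration,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 112, 1990.
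\bibitem{SK} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 36, 1991.
\end{thebibliography}
\end{document}
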